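\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\var}{\mathit{Var}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\GF}{\mathbb{F}}

\title{Repeated heads and size after introducing variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A definite Horn formula is single-head if no two of its clauses have the same
head. New variables may shorten it. Is anything lost if the shorter formula has
to be single-head as well? Nearly all the gain may be. Some acyclic single-head
formulae of $n$ variables shrink to $O(n)$ literal occurrences when new
variables may head several clauses, but need $\Omega(n^2/\log^2 n)$ when they
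may not. This gap is the largest possible up to a logarithmic factor. The best
gain from $k$ new variables with repeated heads is a factor $\Theta(k)$ when
$1\leq k\leq n^{1-\epsilon}$, for fixed $\epsilon>0$. If one-way functions
exist, the least size of a definite Horn formula with new variables cannot be
approximated within $n^{1-\epsilon}$ in polynomial time, even when the input is
acyclic and single-head.
\end{abstract}

\section{Introduction}

Introducing variables is enlarging the alphabet of a formula without changing
what it says about the original one. It is done to make the formula
shorter~\cite{bdmt}, for example after forgetting has made it too
long~\cite{lib}.

A new variable can be used in two ways in a Horn formula. It can be an
abbreviation: if $abc\rightarrow u$ is the only clause with head $u$, then $u$
is a name for $abc$. Or it can collect alternatives, as it does in
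$a\rightarrow u$ and $b\rightarrow u$. The second use is clearly valuable when
the formula is about alternatives. Forgetting such variables may enlarge a
formula exponentially~\cite{lib}, and putting them back shrinks it again.

A single-head formula has no alternatives. Each variable is the head of at most
one clause, so it can be obtained in one way only. Liberatore~\cite{lib}
isolated this class because forgetting takes polynomial time on it, and studied
how to shorten its formulae by new variables. Later work is about recognizing
the formulae that are equivalent to single-head ones~\cite{onehead,reconstruct}.
A question seems not to have been asked: does a formula without alternatives
ever need variables that collect alternatives, and how much can it gain from
them?

What is known suggests that it gains little. Without new variables, the shortest
form of an acyclic single-head formula is single-head~\cite{hk,lib}. With new
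variables, the minimization algorithm of Liberatore only creates abbreviations,
and abbreviations are optimal on the formulae of his NP-hardness proof. His
example in favor of repeated heads is cyclic, and lowers size from 22 to 20.

The gain is instead almost as large as it could be. A single-head formula of $n$
variables has size at most $n^2$, and no way of writing it takes less than $n$.
Some acyclic formulae go from order $n^2$ to order $n$ with repeated heads,
while abbreviations shorten them by a factor $O(\log^2 n)$ at most.

The idea is already visible on four clauses.
\begin{align*}
F&=\{z_1z_2\rightarrow a,\ z_1z_2\rightarrow b,\
     z_2a\rightarrow x_1,\ z_1b\rightarrow x_2\}\\
G&=\{z_1z_2\rightarrow a,\ z_1z_2\rightarrow b,\
     z_2a\rightarrow u,\ z_1b\rightarrow u,\
     z_2u\rightarrow x_1,\ z_1u\rightarrow x_2\}
\end{align*}
The new variable $u$ serves two masters. It stands for $a$ when deriving $x_1$
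and for $b$ when deriving $x_2$. Mixing the two roles produces the unintended
clauses $z_1z_2b\rightarrow x_1$ and $z_1z_2a\rightarrow x_2$. They are
harmless, since they follow from $F$ thanks to its first two clauses. Therefore,
forgetting $u$ from $G$ gives $F$. Nothing is saved on such a small formula. On
a large one, the same few variables stand for a different body in each of $n$
derivations.

The closest earlier results are about circuits. Suppose no head occurs in a
body. The formula is then a list of conjunctions, and shortening it is much like
computing these conjunctions by a monotone circuit. Tarjan~\cite{tarjan} found
lists whose smallest monotone circuits contain disjunctions.
Nechiporuk~\cite{nech}, Mehlhorn~\cite{mehl} and Pippenger~\cite{pipp} proved
lower bounds for lists with small intersections. These bounds hold with or
without disjunctions, so on such lists they cannot separate the two cases. A gap
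of $n/\log^2 n$ is known between circuits of disjunctions and circuits of
exclusive disjunctions~\cite{js,bf,fgjkkk}, but it comes from cancellation,
which Horn clauses do not have.

This article uses the same kind of lists and the same lower bound. The new part
is a single-head, acyclic gadget that switches the lower bound off when heads
may repeat and leaves it on when they may not. It relies on one further step of
chaining: $a$ and $b$ are both heads and premises in the example.

The contributions and the plan of the article are as follows. All formulae are
definite Horn, and size is the number of literal occurrences. First, $k$ new
variables with repeated heads shorten a single-head formula by at most $k$
literals per distinct body, plus four per clause. This is
Section~\ref{s-remove}. Second, the gadget is defined and analyzed in
Section~\ref{s-guard}. Third, it is used in Section~\ref{s-size} to show that
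the bound is attained up to a linear term when $k$ is at most about
$\sqrt n/\log n$, and up to a constant factor when $k\leq n^{1-\epsilon}$. The
nearly quadratic gap is in the same section. Fourth, the gadget lets Horn
clauses simulate circuits with negation. This gives explicit formulae with a gap
of $n^{1-\epsilon}$ and, if one-way functions exist, hardness of approximation.
Both are in Section~\ref{s-circuits}. The proofs are in Appendix~\ref{s-proofs}.

\section{Preliminaries}

A formula is a set of definite Horn clauses $P\rightarrow x$. The body $P$ is a
possibly empty set of variables, and the head $x$ is a variable not in $P$. The
size $\size F$ is the sum of $|P|+1$ over the clauses of $F$. The variables of
$F$ are $\var(F)$. Logarithms are in base two.

A formula is \emph{single-head} if its clauses have different heads. It is
\emph{acyclic} if the graph that has an edge from each variable of a body to the
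corresponding head has no cycle.

A model is identified with the set of its true variables. The closure $\cl_F(S)$
is the least model of $F$ that contains $S$. It is built by forward chaining: a
clause fires when its body is in the current set and its head is not, and firing
adds the head.

Two formulae are common equivalent if they have the same consequences on the
variables they share~\cite{lib}. This is a case of restricted
equivalence~\cite{fkl}.

\begin{definition}
An \emph{extension} of $F$ is a formula $G$ that is common equivalent to $F$ and
contains all its variables. The variables of $F$ are \emph{old}, the other
variables of $G$ are \emph{new}. A new variable is \emph{multiple} if it is the
head of two or more clauses of $G$.
\end{definition}

When $\var(F)\subseteq\var(G)$, being an extension means that $G\models F$ and
that every model of $F$ can be completed to a model of $G$ by giving values to
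the new variables. In terms of closure, $\cl_G(S)\cap\var(F)=\cl_F(S)$ for every
set $S$ of old variables.

\begin{definition}
For a nonempty single-head formula $F$:
\begin{itemize}
\item $\sh(F)$ is the least size of a single-head extension;
\item $s_k(F)$ is the least size of an extension with at most $k$ multiple
variables, where old heads may repeat freely;
\item $s(F)$ is the least size of an extension.
\end{itemize}
\end{definition}

These are ordered as $|\var(F)|\leq s(F)\leq s_k(F)\leq\sh(F)$. The question is
how far apart they can be.

A \emph{set of abbreviations} is an acyclic single-head formula whose heads are
exactly its new variables. The \emph{support} of a head is the set of old
variables that have a path to it. The head is derived from a set of old
variables exactly when that set contains its support. Therefore, adding a set of
abbreviations and rewriting each body by variables whose supports make up that
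body produces an extension.

\section{Removing repeated heads}
\label{s-remove}

An extension with multiple variables can be turned into a single-head one. The
direct way is to forget all new variables, which throws away everything they
saved. A better way keeps most of it.

A derivation only uses one clause for each multiple variable. What lies between
these clauses involves no choice, and can be abbreviated once for all
derivations. Each derivation is then made of at most $k+1$ ready pieces.

\begin{lemma}\label{l-pieces}
Let $G$ be an extension of $F$ with at most $k$ multiple variables. There is a
set of abbreviations $H$ with $\size H\leq\size G$ and the following property.
If a set $S$ of old variables is not a model of $F$, then at most $k+1$ heads of
$H$ can be chosen so that the union $R$ of their supports satisfies
$R\subseteq S$ and $\cl_F(R)\not\subseteq S$.
\end{lemma}

The sets $R$ are not necessarily bodies of $F$, but they can take their place.
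The exchange is the usual one in the theory of implicational bases~\cite{gd}. It
works on cyclic formulae as well.

\begin{theorem}\label{t-upper}
If $F$ is single-head and has $m$ clauses and $b$ distinct bodies, then
\[
\sh(F)\leq s_k(F)+(k+2)b+2m
\]
for every $k\geq0$. In particular, $\sh(F)\leq(k+5)\,s_k(F)$.
\end{theorem}

The case $k=0$ settles the role of the old variables. Once abbreviations are
available, repeating old heads saves at most four literals per clause. Every
larger gain is due to the new heads.

A second limit does not depend on $k$. It is the bound of
Lupanov~\cite{lupanov}, written for clauses.

\begin{lemma}\label{l-lupanov}
If $F$ is single-head and has $n$ variables, then $\sh(F)=O(n^2/\log n)$.
\end{lemma}

\section{Guarded formulae}
\label{s-guard}

Let $Y_1,\ldots,Y_n$ be sets of variables, with $n\geq2$, and let $Y$ be their
union. Let $x_1,\ldots,x_n$ and $Z=\{z_1,\ldots,z_n\}$ be further variables.

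\begin{definition}
The \emph{flat formula} of $Y_1,\ldots,Y_n$ is
$\{Y_i\rightarrow x_i\mid 1\leq i\leq n\}$. Their \emph{guarded formula} is
\[
\{Z\rightarrow y\mid y\in Y\}\ \cup\
\{(Z\setminus\{z_i\})\cup Y_i\rightarrow x_i\mid 1\leq i\leq n\}.
\]
The clauses $Z\rightarrow y$ are the \emph{guard}.
\end{definition}

A guarded formula is single-head and acyclic. It has $2n+|Y|$ variables and
$n+|Y|$ clauses. The formula $F$ of the introduction is the guarded formula of
$\{a\}$ and $\{b\}$.

\subsection{Without multiple variables}

Abbreviations pay off when many bodies have a large part in common. They do not
when this never happens.

\begin{definition}
The sets $Y_1,\ldots,Y_n$ are \emph{$t$-free}, where $t\geq1$, if every $t+1$ of
them have at most $t$ variables in common.
\end{definition}

For flat formulae, multiple variables do not help either. This is the bound of
Nechiporuk, Mehlhorn and Pippenger~\cite{nech,mehl,pipp}. It is proved again in
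the appendix because extensions, unlike circuits, may be cyclic.

\begin{lemma}\label{l-flat}
Every extension of the flat formula of $t$-free sets has size at least
$\sum_i|Y_i|/t^2$.
\end{lemma}

A single-head extension cannot take advantage of the guard. It has only one way
to derive $x_i$, and that way has to mention exactly the body of $x_i$.

\begin{lemma}\label{l-single}
If $F$ is the guarded formula of $t$-free sets, then
$\sh(F)\geq\sum_i|Y_i|/t^2$.
\end{lemma}

\subsection{With multiple variables}

If all of $Z$ is true, the guard makes everything true. No wrong conclusion is
possible. If two variables of $Z$ are false, no clause applies, and a formula of
linear size can block all conclusions. What remains is the case where exactly
one is false. An extension only needs to be careful there.

A set $S$ of old variables \emph{selects} $i$ if $Z\setminus S=\{z_i\}$.

\begin{lemma}\label{l-guard}
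Let $F$ be the guarded formula of $Y_1,\ldots,Y_n$, and let
$Y_i'\subseteq Y_i$ for every $i$. Let $K$ be a formula whose heads are all new,
and $w$ a new variable. Assume that, whenever $S$ selects $i$,
\[
w\in\cl_K(S)\quad\mbox{if and only if}\quad Y_i'\subseteq S.
\]
Then $F$ has an extension of size
$\size K+\sum_i|Y_i\setminus Y_i'|+O(n+|Y|)$ in which the only repeated heads
are those repeated in $K$.
\end{lemma}

The one variable $w$ replaces $n$ different bodies. To do so, $K$ has to find
out which index is selected. It cannot see that $z_i$ is false, but it can see
that the others are true. Berkowitz~\cite{berk} used the same observation to
remove negations from circuits for slice functions.

Let $\psi$ be a function on $\{1,\ldots,n\}$. The \emph{class} of a value $a$ is
an abbreviation with support $\{z_i\mid\psi(i)=a\}$. The \emph{test}
$[\psi=a]$ is an abbreviation with support $\{z_i\mid\psi(i)\neq a\}$. When $S$
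selects $i$, the test $[\psi=a]$ is derived exactly if $\psi(i)=a$. The classes
of the identity function are the variables $z_i$ themselves.

\begin{lemma}\label{l-tests}
Let $\varphi$ and $\psi$ have codomains of $N$ and $N'$ elements, and let
$\varphi(i)$ determine $\psi(i)$. Given the classes of $\varphi$, the classes
and the tests of $\psi$ can be defined by abbreviations of total size $O(N+N')$.
\end{lemma}

Tests allow a multiple variable to pick one variable out of a group. Given
functions $h_1,\ldots,h_k$ on $\{1,\ldots,n\}$, the \emph{sets of}
$h_1,\ldots,h_k$ are
\[
Y_i=\{y_{1,h_1(i)},\ldots,y_{k,h_k(i)}\}.
\]
Each contains one variable from each of $k$ disjoint groups.

\begin{lemma}\label{l-select}
Let $F$ be the guarded formula of the sets of $h_1,\ldots,h_k$. Assume that each
$h_j(i)$ is determined by a tuple $(\psi_{j,1}(i),\ldots,\psi_{j,d}(i))$ that
takes at most $M$ values as $i$ varies. Assume that the tests of all functions
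$\psi_{j,p}$ are defined by abbreviations of total size $T$. Then, for
$0\leq r\leq k$,
\[
s_r(F)\leq(k-r)n+T+r(d+2)M+O(n+|Y|).
\]
\end{lemma}

\section{Size of single-head extensions}
\label{s-size}

What is needed is a family of sets that have small intersections but are easy to
compute from their index. Lines in a finite plane are the first example. Two of
them meet in at most one point, and a line is described by two numbers. For the
resulting formula, the worth of every single multiple variable can be told.

\begin{theorem}\label{t-exact}
Let $n$ be a power of four and $1\leq k\leq\sqrt n/\log n$. There is an explicit
acyclic single-head formula $F$, with at most $3n$ variables and $n+1$ distinct
bodies, such that $\sh(F)\geq kn$ and, for every $r$ from $0$ to $k$,
\[
(k-r)n-7n\ \leq\ s_r(F)\ \leq\ (k-r)n+O(n).
\]
\end{theorem}

Size goes down from $kn$ at the rate of $n$ literals for each multiple variable,
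until it is linear. This is one literal per body, the rate allowed by
Theorem~\ref{t-upper}. The term $kb$ in that theorem cannot be lowered even by a
constant factor.

Larger gaps require larger sets. They come from inner products of short random
vectors. Over the field of two elements, this is the construction that separates
exclusive from ordinary disjunctions~\cite{js,bf}. The size of the field is here
chosen according to $k$.

\begin{theorem}\label{t-gap}
For every sufficiently large $n$ and every $k$ from $1$ to $n$, there is an
acyclic single-head formula $F$ with at most $4n$ variables such that
\[
s_k(F)=O(n)
\qquad\mbox{and}\qquad
\sh(F)=\Omega\!\left(kn\,\frac{\log^2(2n/k)}{\log^2 n}\right).
\]
The constants depend on neither $n$ nor $k$.
\end{theorem}

For $k=n$ the two sizes are $O(n)$ and $\Omega(n^2/\log^2 n)$. Together with the
bounds of Section~\ref{s-remove}, this answers the question of the introduction.

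\begin{corollary}\label{c-ratio}
Over the single-head formulae of at most $n$ variables:
\begin{enumerate}
\item the largest value of $\sh(F)/s(F)$ is $\Omega(n/\log^2 n)$ and
$O(n/\log n)$;
\item for fixed $\epsilon>0$ and $1\leq k\leq n^{1-\epsilon}$, the largest value
of $\sh(F)/s_k(F)$ is $\Theta(k)$.
\end{enumerate}
Both lower bounds are attained by acyclic formulae.
\end{corollary}

The minimization algorithm of Liberatore~\cite{lib} repeatedly replaces a set of
premises $P$ with a new variable $u$ and adds $P\rightarrow u$. This step keeps
a formula single-head. The algorithm is known to miss the optimum because it
chooses $P$ greedily. The corollary shows a second and larger loss. However the
sets are chosen, the result may be $\Omega(n/\log^2 n)$ times longer than
necessary.

\section{Simulating circuits}
\label{s-circuits}

Tests provide both values of each bit of the selected index. From there, Horn
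clauses can follow any computation, including one that uses negation. Circuits
are here made of arbitrary gates with at most two inputs.

\begin{theorem}\label{t-circuit}
Let $F$ be the guarded formula of $Y_1,\ldots,Y_n$. If a circuit of $c$ gates
maps the binary code of each $i$ to the characteristic vector of $Y_i$ in $Y$,
then $s(F)=O(n+|Y|+c)$.
\end{theorem}

With multiple variables, a guarded formula is short whenever its bodies are easy
to compute. Without them, it is long whenever its bodies have small
intersections. The norm graphs of Koll\'ar, R\'onyai and Szab\'o~\cite{krs} have
both properties, and involve no random choice.

\begin{corollary}\label{c-explicit}
For every fixed integer $e\geq2$ and infinitely many $n$, there is an explicit
acyclic single-head formula $F$ of $3n$ variables with $s(F)=O(n\log^3 n)$ and
$\sh(F)=\Omega(n^{2-1/e})$.
\end{corollary}

The same theorem shows that the gain is hard to detect. Bodies that are easy to
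compute may look random, and random bodies cannot be compressed much. This is
the argument used for circuit minimization~\cite{rr,kc}.

\begin{theorem}\label{t-approx}
If one-way functions exist, then for no $\epsilon>0$ does a polynomial-time
algorithm approximate $s(F)$ within a factor $|\var(F)|^{1-\epsilon}$ on acyclic
single-head formulae.
\end{theorem}

The exponent is optimal. Leaving a single-head formula as it is already achieves
the factor $|\var(F)|$.

\section{Conclusions}

The results suggest some remarks.

\begin{itemize}
\item The single-head restriction behaves differently under the two changes of
alphabet. Forgetting stays inside the class at no cost. Introducing stays inside
it only by giving up what may be almost all of the compression, even on acyclic
formulae.

\item The loss is due to the new heads. Repeating the old ones is worth a
constant factor at most when abbreviations are allowed. Each multiple variable
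is worth at most one literal per body, apart from a linear term overall, and
sometimes exactly that much.

\item The compression comes from clauses that make the formula longer. Removing
the guard from the formulae of Theorem~\ref{t-gap} makes them hard to shorten
even with multiple variables: setting $Z$ to true then leaves the flat formula,
and Lemma~\ref{l-flat} applies.
\end{itemize}

A logarithmic factor separates the two bounds in the first part of
Corollary~\ref{c-ratio}. The same factor is left by the known separations of
exclusive from ordinary disjunctions, and bounds based on $t$-free sets cannot
remove it~\cite{bf,fgjkkk}.

Deciding whether $\sh(F)$ is within a given bound is NP-complete~\cite{lib}. The
same problem for $s(F)$ is NP-hard. Its membership in NP would have followed if
some shortest extension were always single-head. This is now ruled out, and the
exact complexity for single-head inputs is not determined here.

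\appendix
\section{Proofs}
\label{s-proofs}

\subsection{Proofs of Section~\ref{s-remove}}

\begin{proof}[Proof of Lemma~\ref{l-pieces}]
Delete from $G$ the clauses whose body is not contained in $\cl_G(\var(F))$.
This does not change the closure of any set of old variables. Every new variable
that still occurs is now the head of some clause. Call it \emph{simple} if it is
the head of exactly one. At most $k$ are not simple.

For each clause $c$ of $G$, the formula $H$ contains one clause with a fresh
head $a_c$. Its body is obtained from the body of $c$ as follows. Old variables
are kept. Each simple variable is replaced with $a_{c'}$, where $c'$ is its
clause. The other new variables are dropped. Thus $\size H\leq\size G$.

A cycle in $H$ would be a cycle of simple variables in $G$. This is impossible,
since forward chaining from $\var(F)$ derives each simple variable after its
whole body. So $H$ is a set of abbreviations. Let $\sigma(c)$ be the support of
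$a_c$. It comprises the old variables in the body of $c$ and the sets
$\sigma(c')$ for the clauses $c'$ of the simple variables in that body.

Let $S$ not be a model of $F$. Then $\cl_G(S)$ contains an old variable that is
not in $S$. Run forward chaining on $G$ from $S$, and stop as soon as such a
variable $v$ is derived, say by the clause $c_0$. The old premises of every
fired clause are in $S$, and its new premises were derived earlier. By induction
on the order of firing, $\sigma(c)\subseteq S$ for every fired clause $c$.

Let $C$ comprise $c_0$ and the fired clauses whose head is new and not simple.
Each variable is derived once, so $|C|\leq k+1$. The set
$R=\bigcup_{c\in C}\sigma(c)$ is contained in $S$.

The claim is that every fired clause $c$ with $\sigma(c)\subseteq R$ has its
head in $\cl_G(R)$. It is again proved by induction on the order of firing. An
old premise of $c$ is in $\sigma(c)$, hence in $R$. A simple premise was derived
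by an earlier clause $c'$ with $\sigma(c')\subseteq\sigma(c)\subseteq R$. Any
other premise was derived by an earlier clause $c'$ of $C$, and
$\sigma(c')\subseteq R$ by definition. All premises are therefore in
$\cl_G(R)$, and so is the head.

For $c=c_0$ this gives $v\in\cl_G(R)$. Since $v$ is old, it is in
$\cl_F(R)\setminus S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
Let $G$ be an extension of size $s_k(F)$ with at most $k$ multiple variables,
and let $H$ be given by Lemma~\ref{l-pieces}. Divide the clauses of $F$ into $b$
groups according to their body. The groups are processed one at a time. The
current formula always remains single-head, equivalent to $F$ and on the same
variables.

Let $P$ be the body of the next group, $F_0$ the current formula without this
group, and $S=\cl_{F_0}(P)$. A head of the group is not in $P$ and is not a head
of $F_0$. It is therefore not in $S$. This shows that $S$ is not a model of $F$.
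Lemma~\ref{l-pieces} gives a union $R$ of at most $k+1$ supports with
$R\subseteq S$ and $\cl_F(R)\not\subseteq S$.

If $P\not\subseteq\cl_{F_0}(R)$, then $\cl_{F_0}(R)$ also satisfies the clauses
of the group. It is then a model of $F$ that lies between $R$ and $S$, contrary
to $\cl_F(R)\not\subseteq S$. Hence $P\subseteq\cl_{F_0}(R)$. Since also
$R\subseteq\cl_{F_0}(P)$, the formula $F_0$ entails that the conjunctions of $P$
and of $R$ are equivalent. Replacing $P$ with $R$ in the group preserves
equivalence.

The heads of the group are not in $R$, since they are not in $S$. No variable
disappears: heads are retained, and a variable of $P$ that is not a head belongs
to $\cl_{F_0}(R)$ only if it belongs to $R$.

In the end, every body is a union of at most $k+1$ supports. The single-head
extension comprises $H$, one clause per group that derives a fresh variable
$a_P$ from the corresponding heads of $H$, and a clause $a_P\rightarrow x$ for
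each head $x$ of the group. Its size is at most $\size G+(k+2)b+2m$. The second
claim follows from $b\leq m\leq|\var(F)|\leq s_k(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-lupanov}]
For $n\geq4$, split the variables into $\lceil n/p\rceil$ blocks of at most
$p=\lfloor(\log n)/2\rfloor$ variables. Abbreviating every subset of every block
takes size $O(n\sqrt n)$. Each of the at most $n$ bodies is then written with
one abbreviation per block.
\end{proof}

\subsection{Proofs of Section~\ref{s-guard}}

\begin{proof}[Proof of Lemma~\ref{l-flat}]
For a variable $v$ of the extension $G$, let
\[
A(v)=\{i\mid v\in\cl_G(Y_i)\},\qquad
B(v)=\{y\in Y\mid v\notin\cl_G(Y\setminus\{y\})\}.
\]
If $i\in A(v)$ and $y\in B(v)$, then $y\in Y_i$ because closure is monotone.
Since the sets are $t$-free, either $|A(v)|\leq t$ or $|B(v)|\leq t$. Also,
$B(y)=\{y\}$ for $y\in Y$.

Fix $i$ and $y\in Y_i$, and fix a run of forward chaining from $Y_i$. The
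variable $v_0=x_i$ has $i\in A(v_0)$ and $y\in B(v_0)$. Suppose $v_p$ has these
two properties and is not in $Y_i$. It was derived by some clause in the run.
Some premise of that clause is outside $\cl_G(Y\setminus\{y\})$, since $v_p$ is.
Call this premise $v_{p+1}$. It has the same two properties and comes earlier in
the run. The sequence ends in $Y_i$, necessarily at $y$.

Let $p\geq1$ be the first index with $|B(v_p)|\leq t$. Charge the pair $(i,y)$
to the occurrence of $v_p$ in the clause that derived $v_{p-1}$.

Consider an occurrence of a premise $v'$ in a clause with head $v$. If it is
charged at all, $|B(v')|\leq t$, which leaves at most $t$ choices for $y$. If
$|A(v)|\leq t$, there are at most $t$ choices for $i$. Otherwise $|B(v)|\leq t$,
and the minimality of $p$ forces $p=1$ and $v=x_i$, which determines $i$. Each
occurrence is thus charged at most $t^2$ times, and $\sum_i|Y_i|$ pairs are
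charged in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-single}]
Let $G$ be a single-head extension of $F$, and let
$P_i=(Z\setminus\{z_i\})\cup Y_i$. Every clause of $F$ other than
$P_i\rightarrow x_i$ has $z_i$ in its body, and $z_i$ is not a head. Therefore
$\cl_F(P_i)=P_i\cup\{x_i\}$, and no proper subset of $P_i$ derives $x_i$.

Let $D_i$ be the least subset of $G$ that contains the clause of $x_i$ and the
clause of each new variable occurring in one of its bodies. Run forward chaining
on $G$ from $P_i$ until $x_i$ is derived. Since $G$ is single-head, every clause
of $D_i$ fires in this run, and every new variable of $D_i$ is derived by one of
them. Hence $D_i$ is acyclic, and the old variables in its bodies form a subset
of $P_i$. This subset derives $x_i$ in $G$, and so in $F$. It is therefore the
whole of $P_i$.

Let $G_0$ be the union of the sets $D_i$, with the variables of $Z$ deleted from
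the bodies. Its clauses with new heads form a set of abbreviations, because a
cycle would lie within a single $D_i$. The body of $x_i$ now stands for exactly
$Y_i$. So $G_0$ is an extension of the flat formula, and
$\size{G_0}\leq\size G$. Lemma~\ref{l-flat} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-tests}]
The body of the class of a value $a$ of $\psi$ comprises the classes of the
values of $\varphi$ that occur and yield $a$. This takes size at most $N+N'$.

Let $c_1,\ldots,c_{N'}$ be the classes of $\psi$. Add the facts $L_0$ and
$R_{N'+1}$ and, for each $a$ from $1$ to $N'$, the clauses
\[
L_{a-1}\,c_a\rightarrow L_a,\qquad
R_{a+1}\,c_a\rightarrow R_a,\qquad
L_{a-1}\,R_{a+1}\rightarrow[\psi=a].
\]
The support of $[\psi=a]$ is the union of the supports of all classes but $c_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-guard}]
By Lemma~\ref{l-tests}, abbreviations of size $O(n)$ define variables $e_i$ with
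support $Z\setminus\{z_i\}$. They are taken fresh, and so is a further variable
$g$. The extension $G$ comprises $K$, these abbreviations, and the clauses
\[
Z\rightarrow g,\qquad
g\rightarrow y\ \ (y\in Y),\qquad
\{w,e_i\}\cup(Y_i\setminus Y_i')\rightarrow x_i\ \ (1\leq i\leq n).
\]
Its size and its repeated heads are as claimed, and it contains all old
variables.

The guard is entailed through $g$. The set $(Z\setminus\{z_i\})\cup Y_i$ selects
$i$ and contains $Y_i'$, so it derives $w$, $e_i$ and then $x_i$. This proves
$G\models F$.

Let $S$ be a model of $F$. If $Z\subseteq S$, then $S$ contains all old
variables, and making all new variables true satisfies $G$. Otherwise, close $S$
under the clauses of $G$ that have a new head. This adds only new variables, and
does not add $g$. The only clauses left to check are those with a head $x_i$. If
the body of one of them is true, then $e_i$ is true. Since $Z\not\subseteq S$,
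the set $S$ selects $i$. As $w$ is also true, $Y_i'\subseteq S$. The rest of the
body gives $Y_i\subseteq S$. Since $S$ is a model of $F$, it contains $x_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-select}]
Let $K$ comprise the abbreviations for the tests, the clause
$u_1\cdots u_r\rightarrow w$ and, for every $j\leq r$ and every $i$, the clause
\[
[\psi_{j,1}=\psi_{j,1}(i)]\ \cdots\ [\psi_{j,d}=\psi_{j,d}(i)]\ \
y_{j,h_j(i)}\ \rightarrow\ u_j.
\]
Indices with the same tuple give the same clause, since the tuple determines
$h_j(i)$. Therefore $\size K\leq T+r(d+2)M+r+1$. Only $u_1,\ldots,u_r$ may be
multiple.

If $S$ selects $i$, the only clause of $u_j$ whose tests are all derived is the
one for the tuple of $i$. So $u_j$ is derived exactly when
$y_{j,h_j(i)}\in S$. Lemma~\ref{l-guard} applies with
$Y_i'=\{y_{j,h_j(i)}\mid j\leq r\}$. Each $Y_i\setminus Y_i'$ has $k-r$
elements, and $r\leq|Y|$.
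\end{proof}

\subsection{Proofs of Section~\ref{s-size}}

\begin{proof}[Proof of Theorem~\ref{t-exact}]
Let $n=q^2$ with $q=2^l$, so that $kl\leq q$. The indices $i$ are identified
with the pairs $(\alpha,\beta)$ of elements of the field $\GF_q$. Choose
distinct elements $\gamma_1,\ldots,\gamma_k$ of the field, and let
$h_j(\alpha,\beta)=\alpha\gamma_j+\beta$. Let $F$ be the guarded formula of the
sets of these functions. Since $|Y|=kq\leq n$, it has at most $3n$ variables, at
most $2n$ clauses and $n+1$ distinct bodies.

Two different pairs agree on at most one function $h_j$. The sets are $1$-free,
and Lemma~\ref{l-single} gives $\sh(F)\geq kn$. By Theorem~\ref{t-upper},
\[
s_r(F)\geq kn-(r+2)(n+1)-4n\geq(k-r)n-7n,
\]
where the last step uses $r+2\leq q+2\leq n$.

For the upper bound, write the elements of the field as $l$ bits, so that
addition is bitwise. Let $\psi_{j,p}$ be bit $p$ of $h_j$. The tests are built
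by Lemma~\ref{l-tests} in three rounds.
\begin{enumerate}
\item The two functions that give $\alpha$ and one half of the bits of $\beta$
are determined by the identity and have $O(q^{3/2})$ values. They take size
$O(n)$.
\item The $l$ functions that give $\alpha$ and bit $p$ of $\beta$ are each
determined by one of the previous two. They take size $O(lq^{3/2})=O(n)$.
\item Each $\psi_{j,p}$ is determined by $\alpha$ and bit $p$ of $\beta$, a
function with $2q$ values. These $kl$ functions take size $O(klq)=O(n)$.
\end{enumerate}
Lemma~\ref{l-select} applies with $T=O(n)$, $d=l$ and $M=q$. The term $r(l+2)q$
is $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-gap}]
Let $Q$ be the largest power of two such that $Q\leq2(n/k)^{1/24}$. Then
$Q\geq2$ and $Q>(n/k)^{1/24}$, which imply
\[
\log(2n/k)\leq25\log Q .
\]
For large $n$, also $Q\leq n^{1/4}$. Let
\[
\ell=\lceil\log_Q n\rceil,\qquad
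t=6\ell,\qquad
\lambda=\lceil\ell/4\rceil .
\]
Thus $k\leq n\leq Q^\ell$ and $24\lambda\geq6\ell$. Moreover
$2\lambda\leq(\log_Q n)/2+2\leq\log_Q n$, so $Q^{2\lambda}\leq n$.

The functions are the inner products $h_j(i)=\langle\alpha_i,\beta_j\rangle$,
for vectors $\alpha_1,\ldots,\alpha_n$ and $\beta_1,\ldots,\beta_k$ in
$\GF_Q^{24\lambda}$. Let $F$ be the guarded formula of their sets. Since
$|Y|\leq kQ\leq2n$, it has at most $4n$ variables.

\medskip\noindent\emph{Choice of the vectors.}
The rank argument is of the kind that Boyar and Find~\cite{bf} credit to Tal.
Choose the vectors $\alpha_i$ uniformly and independently, and fix $t$ indices.
If their vectors span a space of dimension less than $3\ell$, then at least
$3\ell$ of them fall in the span of the previous ones while that span has
dimension less than $3\ell$. Given the previous vectors, such an event has
probability at most $Q^{3\ell-24\lambda}\leq Q^{-3\ell}$. The probability of a
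dimension less than $3\ell$ is therefore at most $2^tQ^{-9\ell^2}$. There are at
most $n^t/t!\leq Q^{6\ell^2}/t!$ sets of $t$ indices, and the product of these
two numbers is less than one. The vectors $\alpha_i$ can thus be fixed so that
every $t$ of them span dimension at least $3\ell$.

Now choose the vectors $\beta_j$ uniformly and independently. Suppose that $t$
of the sets $Y_i$ have $t$ variables in common. These variables are in different
groups, so $t$ of the functions $h_j$ are constant on these $t$ indices. For
given indices and a given $j$, this has probability at most
$Q\cdot Q^{-3\ell}\leq Q^{-2\ell}$. The events for different $j$ are
independent. The total probability is at most
\[
\frac{n^t}{t!}\cdot\frac{k^t}{t!}\cdot Q^{-2\ell t}<1 .
\]
Some choice of the vectors therefore makes the sets $t$-free.

\medskip\noindent\emph{Lower bound.}
Lemma~\ref{l-single} gives $\sh(F)\geq kn/t^2$. The claimed bound follows from
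\[
t\leq\frac{12\log n}{\log Q}\leq\frac{300\log n}{\log(2n/k)} .
\]

\medskip\noindent\emph{Upper bound.}
Cut each vector into $24$ blocks of $\lambda$ coordinates, and denote block $p$
by a superscript. By Lemma~\ref{l-tests}, the classes of the $24$ functions
$i\mapsto\alpha_i^p$ take size $O(n)$. For each $p$ and each
$\gamma\in\GF_Q^\lambda$, the function $i\mapsto\langle\alpha_i^p,\gamma\rangle$
is determined by $\alpha_i^p$, and its tests take size $O(Q^\lambda)$. All these
tests together take size $O(Q^{2\lambda})=O(n)$.

Let $\psi_{j,p}(i)=\langle\alpha_i^p,\beta_j^p\rangle$. This is one of the
functions just considered, and $h_j$ is the sum of
$\psi_{j,1},\ldots,\psi_{j,24}$. Lemma~\ref{l-select} applies with $r=k$,
$T=O(n)$, $d=24$ and $M=Q^{24}$. Since $kQ^{24}\leq2^{24}n$, it gives
$s_k(F)=O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c-ratio}]
The upper bounds are Lemma~\ref{l-lupanov}, together with
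$s(F)\geq|\var(F)|$, and Theorem~\ref{t-upper}. The lower bounds are
Theorem~\ref{t-gap} with $n'=\lfloor n/4\rfloor$ in place of $n$. The first
takes $k=n'$. The second uses $\log(2n'/k)=\Omega(\epsilon\log n)$, which holds
for $k\leq n^{1-\epsilon}$ and large $n$.
\end{proof}

\subsection{Proofs of Section~\ref{s-circuits}}

\begin{proof}[Proof of Theorem~\ref{t-circuit}]
The two halves of the binary code of $i$ are functions with $O(\sqrt n)$ values,
and each bit is determined by one of them. By Lemma~\ref{l-tests}, the tests of
all bits take size $O(n+\sqrt n\log n)=O(n)$.

Each input and each gate $f$ has two variables $f^0$ and $f^1$. For an input,
they are the tests of its bit. For a gate, they are defined by one clause for
each row of its truth table: if $f$ outputs $\delta$ when its arguments $f_1$
and $f_2$ are $\delta_1$ and $\delta_2$, the clause is
$f_1^{\delta_1}f_2^{\delta_2}\rightarrow f^\delta$. Gates with fewer arguments
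are treated alike. If $S$ selects $i$, induction on the circuit shows that
$f^\delta$ is derived exactly when $f$ has value $\delta$ on input $i$.

For $y\in Y$, let $o_y$ be the output that tells whether $y\in Y_i$. Add
$y\rightarrow u_y$ and $o_y^0\rightarrow u_y$, and finally
$\{u_y\mid y\in Y\}\rightarrow w$. If $S$ selects $i$, then $u_y$ is derived
exactly when $y\in S$ or $y\notin Y_i$. So $w$ is derived exactly when
$Y_i\subseteq S$. Lemma~\ref{l-guard} applies with $Y_i'=Y_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c-explicit}]
Let $q$ be a power of two and $n=q^e$. The norm of $\alpha\in\GF_n$ is
$N(\alpha)=\alpha^{(n-1)/(q-1)}$. Koll\'ar, R\'onyai and Szab\'o~\cite{krs}
proved that, for distinct $\alpha_1,\ldots,\alpha_e\in\GF_n$, at most $e!$
elements $\beta\in\GF_n$ satisfy $N(\alpha_p+\beta)=1$ for all $p$.

The $n$ sets $Y_\alpha=\{y_\beta\mid N(\alpha+\beta)=1\}$ are therefore
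$e!$-free. Each has $(n-1)/(q-1)\geq n^{1-1/e}$ elements. Their guarded formula
has $3n$ variables, and Lemma~\ref{l-single} gives the lower bound. A norm is
computed by $O(\log n)$ field multiplications of $O(\log^2 n)$ gates each. The
upper bound follows from Theorem~\ref{t-circuit} with $c=O(n\log^3 n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-approx}]
It is enough to consider $\epsilon<1$. If one-way functions exist, so do
pseudorandom functions~\cite{hill,ggm}. These are functions
$f_\rho:\{0,1\}^\kappa\rightarrow\{0,1\}$, indexed by keys
$\rho\in\{0,1\}^\kappa$ and computable in polynomial time, such that no
polynomial-time oracle algorithm distinguishes $f_\rho$ with a random key from a
random function with non-negligible advantage. For some constant $a$ and all
large $\kappa$, each $f_\rho$ has a circuit of at most $\kappa^a$ gates.

Let $n$ be the least power of two that is at least $\kappa^{2a/\epsilon}$. For
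large $\kappa$, a pair of indices $i,j\leq n$ fits in $\kappa$ bits. Given a
function $f$, let $F_f$ be the guarded formula of the sets
$Y_i=\{y_j\mid f(i,j)=1\}$. It has at most $3n$ variables and is built in time
polynomial in $\kappa$.

If $f=f_\rho$, Theorem~\ref{t-circuit} gives
$s(F_f)=O(n\kappa^a)=O(n^{1+\epsilon/2})$. An approximation within
$|\var(F_f)|^{1-\epsilon}$ then returns a value that is
$O(n^{2-\epsilon/2})$.

If $f$ is random, the sets are uniform among $2^{n^2}$ possibilities. An
extension of $F_f$ determines them, once its new variables are renamed into a
fixed separate list. Indeed, $Y$ is then the set of the variables $y_j$ that
occur in it, and $y\in Y$ belongs to $Y_i$ exactly when $x_i$ is not derived
from $(Z\setminus\{z_i\})\cup(Y\setminus\{y\})$. The number of such formulae of
size at most $L$ is $2^{O(L\log(n+L))}$. For a small enough constant $\eta>0$,
it follows that $s(F_f)>\eta n^2/\log n$ with probability $1-o(1)$.

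Comparing the approximate value with $\eta n^2/\log n$ distinguishes the two
cases with advantage $1-o(1)$, which is a contradiction.
\end{proof}

\end{document}
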